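# A superpolynomial rate for gradient descent on smooth Lipschitz separable convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast gradient descent with a predetermined schedule can minimize convex functions of one variable that are both smooth and Lipschitz. The least worst-case error after $N$ steps is $\exp(-e^{\Theta(\sqrt{\log N})})$. This decays faster than every power of $N$ and more slowly than every stretched exponential. The same order holds for separable functions, uniformly in the dimension. For smooth convex functions that are the sum of a quadratic and a Lipschitz function, separable in a common basis, explicit schedules attain $N^{-2}$ up to logarithmic factors. Bell's quadratic–Huber lower bound is therefore nearly exact on that class. The schedules arrange Farey or Chebyshev blocks along a universal tree. The first result fails without separability: in dimension two, nonnegative schedules have error $\Omega(N^{-3})$ on smooth Lipschitz convex functions.

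## 1 The minimax errors and their orders

A function on $\mathbb R^d$ is *separable* if it equals $\sum_i f_i(\langle e_i,x\rangle)$ for some orthonormal basis $(e_i)$. Fix $G\ge1$. Among the separable convex functions, in all dimensions, with 1-Lipschitz gradient and an attained minimum, we consider two classes.

- $\mathcal L_G$ consists of those that are $G$-Lipschitz.
- $\mathcal Q_G$ consists of the sums $q+r$, where $q$ is quadratic, $r$ is $G$-Lipschitz, and both are separable in the same basis.

Neither class requires symmetry, a growth condition, or a second derivative. For a class $\mathcal C$ and a schedule $h\in\mathbb R^N$, put

$$x_j=x_{j-1}-h_j\nabla f(x_{j-1}),\qquad W(h;\mathcal C)=\sup_{\substack{f\in\mathcal C,\ x_*\in\arg\min f\\ \|x_0-x_*\|\le1}}\big(f(x_N)-f(x_*)\big).$$

Let $V_N^+(\mathcal C)$ and $V_N^{\mathbb R}(\mathcal C)$ be the infima of $W(h;\mathcal C)$ over $[0,\infty)^N$ and $\mathbb R^N$. A schedule may depend on $N$ and $G$, but not on the function, its basis, the dimension, or the initial point. The letters $c$ and $C$ denote positive absolute constants.

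Bell [4, Theorem 1.1 and Lemma 6.2] shows that every real schedule has error at least

$$E_N\ge\frac{C_0}{(N+1/2)^2+4C_0/3},\qquad C_0=0.30419\ldots,\tag{1}$$

on a scalar quadratic or on a Huber function with slope at most one. Both tests belong to $\mathcal Q_1$.

On quadratics, Young's Chebyshev steps [13] give full acceleration. On all smooth convex functions, the silver schedule of Altschuler and Parrilo [2] attains $N^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.27$. Ye and Liu [12] and Jeong and Hong [7] prove that this exponent is optimal when the dimension is unrestricted. On separable strongly convex functions, Altschuler and Parrilo [3] recover the Chebyshev rate asymptotically with random steps. The schedules below are deterministic.

**Theorem 1.1.** *For every $G\ge1$ and all $N\ge N_0(G)$,*

$$\exp\big(-e^{C\sqrt{\log N}}\big)\le V_N^{\mathbb R}(\mathcal L_G)\le V_N^+(\mathcal L_G)\le\exp\big(-e^{c\sqrt{\log N}}\big).\tag{2}$$

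*The lower bound uses only even 1-Lipschitz functions of one variable. For $0<\varepsilon\le1/100$, an explicit positive schedule attains error $\varepsilon$ on $\mathcal L_G$ with at most*

$$\exp\big(C\log\log(1/\varepsilon)\,\log\log(G/\varepsilon)\big)\tag{3}$$

*steps.*

For fixed $G$, the optimal number of steps is thus $(\log(1/\varepsilon))^{\Theta(\log\log(1/\varepsilon))}$. In particular, predetermined steps cannot come within a polynomial of the cost of bisection. Geometrically decreasing steps are classically known to converge linearly under a sharpness assumption [6]. No such assumption is made here.

When quadratics are admitted, (1) gives the correct order up to logarithms.

**Theorem 1.2.** *For $G\ge1$ and $N\ge2$,*

$$E_N\le V_N^{\mathbb R}(\mathcal Q_G)\le V_N^+(\mathcal Q_G)\le\frac{C(\log^2N+\log G)^7}{N^2}.\tag{4}$$

*For $\kappa\ge2$ and $0<\varepsilon\le1/2$, there is also an explicit positive schedule with at most*

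$$C\sqrt\kappa\,\big(\log^2\kappa+\log(G/\varepsilon)\big)^{7/2}\tag{5}$$

*steps that gives $\|x_N-x_*\|\le\varepsilon$ whenever $f\in\mathcal Q_G$ is $1/\kappa$-strongly convex and $\|x_0-x_*\|\le1$.*

**Proposition 1.3.** *For every $N\ge1$ and $h\in[0,\infty)^N$, some convex 1-Lipschitz function on $\mathbb R^2$ with 1-Lipschitz gradient has error at least $cN^{-3}$, from an initial point within distance one of a minimizer.*

The upper bounds concern the last iterate, and earlier iterates can be far from the minimizer. We do not determine the minimax error over all smooth convex scalar functions, which corresponds to $G=\infty$. By (4), a scalar lower bound of order $N^{-2+\delta}$ must use functions outside $\mathcal Q_G$ even when $\log G$ is a small multiple of $N^{\delta/7}$.

Sections 2 and 3 construct the schedules for Theorem 1.1, and Section 4 adapts them to prove Theorem 1.2. The lower bound in (2) occupies Sections 5 and 6. Section 7 proves Proposition 1.3.

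## 2 Blocks and levels

Call a differentiable convex function $\varphi$ on $\mathbb R$ *normalized* if $g=\varphi'$ satisfies

$$\varphi(0)=0,\qquad |g(x)|\le|x|/4,\qquad |g(x)-\lambda x|\le G\quad(x\in\mathbb R)\tag{6}$$

for some $\lambda\in[0,1/4]$.

**Lemma 2.1 (Scalar reduction).** *Suppose that $h$ gives $\varphi(x_N)\le\varepsilon$ for every normalized $\varphi$ and every $|x_0|\le1$. Then $W(h/4;\mathcal Q_G)\le8\varepsilon$. If the hypothesis holds for $\lambda=0$, then $W(h/4;\mathcal L_G)\le8\varepsilon$.*

*Proof.* Translate so that $x_*=0$. Gradient descent acts independently on the coordinates in the basis $(e_i)$. Let $G_i$ be the Lipschitz constant of the $i$th component of $r$, taking $r=f$ for $\mathcal L_G$. Separability gives $\sum_iG_i^2\le G^2$. Hence the numbers

$$\rho_i=\max\{|\langle e_i,x_0\rangle|,\ G_i/G\}$$

satisfy $\sum_i\rho_i^2\le2$. A coordinate with $\rho_i=0$ stays at zero. Otherwise $\varphi_i(t)=(f_i(\rho_it)-f_i(0))/(4\rho_i^2)$ is normalized, with $\lambda=0$ in the Lipschitz case. Steps $h/4$ on $f_i$ become steps $h$ on $\varphi_i$, starting in $[-1,1]$. The total error is at most $\sum_i4\rho_i^2\varepsilon$. $\square$

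Through Section 4, $\varphi$ is normalized and all steps are positive. Write $s_{ij}=\sum_{i<t<j}h_t$. A step $j$ is a *flip* if $x_{j-1}x_j<0$.

If no step strictly between $i$ and $j$ is a flip, those iterates move monotonically toward zero. Monotonicity of $g$ gives $|x_i|-|x_{j-1}|\ge s_{ij}|g(x_{j-1})|$, and therefore

$$(1+s_{ij})\,|g(x_{j-1})|\le|x_i|.\tag{7}$$

At a flip,

$$|x_j|=h_j|g(x_{j-1})|-|x_{j-1}|\le(h_j-1)\,|g(x_{j-1})|.\tag{8}$$

The resulting quotient of a step by the preceding step sum also drives the lower bounds in [8, 12]. On a line, two successive flips return to the same side. This allows us to control all flips by a condition on pairs of steps.

A *block of scale* $\sigma\ge1$ is a finite positive schedule such that

$$h_j\le1+s_{0j}/3,\qquad h_ih_j\le\sigma(1+s_{ij})\quad(i<j),\qquad h_j\le\sigma,\qquad\sum_jh_j\ge2\sigma.\tag{9}$$

Put $\theta=3/4$.

**Lemma 2.2 (Farey blocks).** *For every integer $k\ge0$, there is a block of scale $2^k$ with at most $(3k+3)^2$ steps.*

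*Proof.* Let $\sigma=2^k$ and $L=3k+3$, so that $\sigma\theta^L\le1$. List the reduced fractions in $(0,1]$ with denominator at most $L$, in increasing order. Assign the step $\sigma\theta^q$ to a fraction with denominator $q$.

Such a fraction is preceded by $1/r$ for all $q<r\le L$. Thus $s_{0j}\ge3\sigma(\theta^q-\theta^L)\ge3(h_j-1)$, which is the first condition in (9).

Suppose that steps $i<j$ have denominators $q$ and $q'$. If $q+q'>L$, then $h_ih_j/\sigma\le1$. Otherwise the mediant of the two fractions lies strictly between them in the list. Its reduced denominator is at most $q+q'$, so its step is at least $h_ih_j/\sigma$. This proves the second condition.

Every step is less than $\sigma$, and the steps at $1/3,1/2,2/3,1$ already sum to more than $2\sigma$. $\square$

The effect of a block depends on the smaller of the two slopes at a given radius. Define the nondecreasing function

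$$\mu(a)=\min\{g(a),-g(-a)\}\qquad(a>0).$$

**Lemma 2.3.** *Put $\mu=\mu(\theta a)$, and reflect the line if necessary so that $\mu=-g(-\theta a)$. Apply a block of scale $\sigma$, with $\sigma\mu\le a/3$, to a point of $[-a,a]$.*

*Every flip lands in $[-a/3,a/3]$, and a flip from the negative side at step $i$ lands in $(0,h_i\mu]$. In particular, all iterates stay in $[-a,a]$. If also $\sigma\mu\ge a/8$, the last iterate lies in $[-\theta a,\theta a]$.*

*Proof.* At the first flip $j$, equations (7)–(9) give

$$|x_j|\le s_{0j}|g(x_{j-1})|/3\le a/3,\qquad |x_{j-1}|<h_j|g(x_{j-1})|\le|x_{j-1}|/4+a/3.$$

The second inequality shows that this flip starts in $[-\theta a,\theta a]$. So does any later flip, provided that the preceding one landed in $[-a/3,a/3]$.

We proceed by induction over the flips. A flip from $[-\theta a,0)$ at step $i$ has $x_i\le h_i\mu\le a/3$. If the next flip is at step $j$, then

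$$|x_j|\le\frac{h_jx_i}{1+s_{ij}}\le\frac{h_ih_j\mu}{1+s_{ij}}\le\sigma\mu\le a/3.$$

This proves the assertions about flips.

If the last iterate lies outside $[-\theta a,\theta a]$, no flip has occurred and every gradient used has modulus at least $\mu$. The total movement is then at least $2\sigma\mu$ and less than $a/4$. Hence $\sigma\mu<a/8$. $\square$

Fix one block of scale $2^j$ for each $j\ge0$, and call it the *letter* $j$. A word in these letters is a schedule.

For a *position* $u\in\mathbb Z$, put $I_u=[-\theta^u,\theta^u]$ and define its *level*

$$\ell_u=\sup\{j\in\mathbb Z_{\ge0}:\ 2^j\mu(\theta^{u+1})\le\theta^u/3\}\in\{0,1,\dots,\infty\}.$$

The set contains zero by (6). Monotonicity of $\mu$ gives

$$\ell_{u+1}\ge\ell_u-1.\tag{10}$$

Call $u$ *$j$-stable* if every letter at most $j$ maps $I_u$ into itself. By Lemma 2.3,

$$\ell_u\ge j\ \Longrightarrow\ u\text{ is $j$-stable},\qquad \ell_u=j\ \Longrightarrow\ \text{the letter $j$ maps }I_u\text{ into }I_{u+1}.\tag{11}$$

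## 3 The universal word

If the levels were known, reading them in order would shrink the interval geometrically. A letter that is too large can undo this progress, but only back to a position that is stable for it. We need one word that succeeds for every sequence of levels.

Let $U(j,r)$ be empty when $j<0$ or $r=0$, and otherwise set

$$U(j,r)=U(j,r-1)\ \ j\ \ U(j-1,r)\ \ U(j,r-1).\tag{12}$$

This is the halving recursion for universal trees from the theory of parity games. It comes from the work of Jurdziński and Lazić [9], as formulated in [5, 11].

**Lemma 3.1.** *Suppose that $u\le v$ are $j$-stable, $v-u<2^r$, and $\ell_w\le j$ for $u\le w<v$. Then $U(j,r)$ maps $I_u$ into $I_v$.*

*Proof.* We use induction on $j+r$. If $u=v$, stability suffices. This covers $r=0$, and also $j<0$ because levels are nonnegative.

Otherwise choose $w\in[u,v)$ with $w-u<2^{r-1}$ and $v-w-1<2^{r-1}$. Let $u'$ be the last position in $[u,w]$ that equals $u$ or has level $j$. Let $v'$ be the first position in $(w,v]$ that equals $v$ or has level $j$. Both are $j$-stable.

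The first factor in (12) maps $I_u$ into $I_{u'}$. Put $u''=u'+1$ if $\ell_{u'}=j$, and $u''=u'$ otherwise. By (10) and (11), the letter $j$ maps $I_{u'}$ into $I_{u''}$, and $u''$ is $(j-1)$-stable. All levels in $[u'',v')$ are at most $j-1$, so $U(j-1,r)$ maps $I_{u''}$ into $I_{v'}$. The last factor maps $I_{v'}$ into $I_v$. $\square$

For $J\ge1$, our schedule is the word

$$\Omega(J,r)=U(J,r)\ \ J\ \ U(J-1,r)\ \ (J-1)\ \cdots\ U(0,r)\ \ 0.\tag{13}$$

**Proposition 3.2.** *Let $B,n\ge0$ be integers with $B+n<2^r$, and suppose that the position $-B$ is $J$-stable. Starting from $|x_0|\le1$, the terminal point $x$ of $\Omega(J,r)$ satisfies*

$$|x|\le\theta^n\qquad\text{or}\qquad\varphi(x)\le2^{-J}.$$

*The first alternative holds if all levels are at most $J$. For $n=2J$, one always has $\varphi(x)\le2^{-J}$.*

*Proof.* Let $u\in[-B,0]$ be the largest nonpositive $J$-stable position, so that $x_0\in I_u$. If $u<0$, the levels in $(u,0]$ are less than $J$, and (10) gives $\ell_u\le J$. Thus any position in $[u,n]$ whose level exceeds $J$ is nonnegative.

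Suppose first that there is no such position. We maintain the following property before the factor $U(j,r)$: the iterate lies in $I_{u_j}$, the position $u_j\in[u,n]$ is $j$-stable, and all levels in $[u_j,n]$ are at most $j$. It holds initially with $u_J=u$.

Let $v$ be the last position in $[u_j,n]$ that equals $u_j$ or has level $j$. By Lemma 3.1, $U(j,r)$ brings the iterate into $I_v$. If $v=n$, it stays there for the rest of the word. Otherwise the next letter establishes the property for $j-1$, with $u_{j-1}=v+1$ if $\ell_v=j$ and $u_{j-1}=v$ if not. At $j=0$ we necessarily have $v=n$. Hence $|x|\le\theta^n$.

Suppose instead that $v\in[0,n]$ is the first position at or after $u$ with $\ell_v>J$. Lemma 3.1 shows that $U(J,r)$ brings the iterate into $I_v$. Lemma 2.3 then applies to every remaining letter, with the same radius $a=\theta^v\le1$ and the same slope $\mu\le2^{-J}$. Orient the line as in that lemma, and consider the flips in the remaining word.

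- If there is none, (7) gives $|g(x)|\le2^{-J}$, because the remaining word begins with $J$.
- If the last flip lands on the negative side, then $x\in[-a/3,0]$ and $|g(x)|\le\mu$.
- If it lands on the positive side at step $i$, then $g(x)\le h_i\mu/(1+s)$, where $s$ is the sum of all later steps. Every letter $j\ge1$ in (13) is eventually followed by a letter $j-1$, whose steps sum to at least $2^j$. The steps of the letter $0$ are at most one. Thus $h_i\le1+s$ and $g(x)\le\mu$.

In each case $\varphi(x)\le xg(x)\le2^{-J}$. Finally, $|x|\le\theta^{2J}$ also implies $\varphi(x)\le2^{-J}$, by (6). $\square$

To count letters, fix $0<z<1$ and give the letter $i$ the weight $z^{j-i}$ in $U(j,r)$. The total weight satisfies

$$A(j,r)=2A(j,r-1)+1+zA(j-1,r).$$

With $\beta=3/(1-z)$, we have $2\beta^{r-1}+1+z\beta^r\le\beta^r$ for $r\ge1$. Induction gives

$$A(j,r)\le\big(3/(1-z)\big)^r.\tag{14}$$

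*Proof of the upper bounds in Theorem 1.1.* Use the Farey blocks and take $\lambda=0$ in (6). Since $\mu(a)\le G$, every position with $\theta^u\ge3\cdot2^JG$ is $J$-stable. Proposition 3.2 therefore applies with $n=2J$ and $2^r\le C(J+\log G)$.

Take $z=J/(J+1)$ in (14). All weights are at least $1/e$, so each $U(j,r)$ in (13) has at most $e(3J+3)^r$ letters. By Lemma 2.2, the whole schedule has at most $(3J+3)^{r+4}$ steps. After division by four, its error on $\mathcal L_G$ is at most $8\cdot2^{-J}$ by Lemma 2.1.

Choosing $J=\lceil\log_2(8/\varepsilon)\rceil$ proves (3). For (2), take $\log\log(1/\varepsilon)$ to be a sufficiently small multiple of $\sqrt{\log N}$. Then $1/\varepsilon\ge G$ for large $N$, and (3) is at most $N$. Pad the schedule with zeros. $\square$

## 4 Chebyshev blocks and the quadratic part

When $\lambda>0$, the levels need not grow with the radius. A $J$-stable position must then come from the blocks themselves. We use Chebyshev steps in a digit-reversal order, a variant of the stable ordering of Lebedev and Finogenov [10]; see also [1].

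**Lemma 4.1.** *For every integer $j\ge0$, there is a block of scale $\sigma=2^j$ with at most $C\sqrt\sigma$ steps and step sum at most $11\sigma$, such that for $0\le\lambda\le1$ and every $i$,*

$$0\le\prod_t(1-\lambda h_t)\le1-\lambda,\qquad\Big|\prod_{t>i}(1-\lambda h_t)\Big|\le2^{j^2}.\tag{15}$$

*Proof.* Let $n=2^m$. For $n\le t<2n$, write $t=\sum_{i\ge1}t_i2^{i-1}$ in binary, and put

$$\xi_t=\sum_it_i(-2)^{-i},\qquad c_t=\sin^{-2}(\pi\xi_t).$$

Let $\mathsf C_n$ be the schedule $(c_{n+1},\dots,c_{2n-1},c_n)$.

As $t$ ranges over a dyadic interval of length $Q$ in $[n,2n)$, the numbers $\xi_t$ run modulo one through a coset $\xi+Q^{-1}\mathbb Z$. Here $\xi$ is an odd multiple of $1/(2n)$. Write $\lambda=\sin^2\phi$. The identities

$$\sin^2\alpha-\sin^2\phi=\sin(\alpha+\phi)\sin(\alpha-\phi),\qquad\prod_{k=0}^{Q-1}\sin(\alpha+\pi k/Q)=2^{1-Q}\sin Q\alpha$$

show that the product over this interval is

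$$\prod_t(1-\lambda c_t)=1-\frac{\sin^2Q\phi}{\sin^2\pi Q\xi}.\tag{16}$$

Its modulus is at most $n^2$. For $Q=n$ it equals $\cos^2n\phi$. Thus the full product of $\mathsf C_n$ lies in $[0,1]$, and expansion at $\lambda=0$ shows that its step sum is $n^2$. A suffix of $\mathsf C_n$ is a union of at most $m+1$ dyadic intervals, so its product has modulus at most $n^{2m+2}$.

Let $\nu(t)$ be the exponent of two in $t$. The first nonzero term of $\xi_t$ has modulus $2^{-\nu(t)-1}$, and $|\xi_t|$ lies between $1/3$ and $4/3$ times this number. It follows that the $k$th step $d_k$ of $\mathsf C_n$ satisfies

$$4^{\nu(k)}/5\le d_k\le9\cdot4^{\nu(k)}.$$

For $0\le i<k\le n$, put $\nu=\min\{\nu(i),\nu(k)\}$, with $\nu(0)=\infty$. If $\nu\ge1$, the index $k-2^{\nu-1}$ lies strictly between $i$ and $k$, and its exponent is $\nu-1$. Hence $1+s_{ik}\ge4^\nu/20$ in all cases, and

$$d_k\le180(1+s_{0k}),\qquad\min\{d_i,d_k\}\le180(1+s_{ik})\quad(1\le i<k).\tag{17}$$

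If $\sigma<180$, take $2\sigma$ unit steps. Otherwise let $n$ be the largest power of two with $180n^2\le\sigma$. Take 1440 copies of each of $\mathsf C_1,\mathsf C_2,\mathsf C_4,\dots,\mathsf C_n$, in that order. The length is $O(\sqrt\sigma)$, and the step sum lies between $2\sigma$ and $11\sigma$.

We have $\mathsf C_1=(1)$. For $k\ge2$, a step of $\mathsf C_k$ is at most $k^2$ and is preceded by a step sum of at least $360k^2$. This gives the first condition in (9).

All steps are at most $\sigma/180$. The pair condition therefore follows from (17), using its second inequality within one copy and its first for steps in different copies.

Finally, $\mathsf C_1$ contributes the factor $1-\lambda$, every full copy has product in $[0,1]$, and $n^{2m+2}\le2^{j^2}$. This proves (15). $\square$

*Proof of Theorem 1.2.* The lower bound is (1). For the upper bounds, use the blocks of Lemma 4.1 as letters. We claim that a position is $J$-stable whenever its radius satisfies

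$$a\ge66\cdot2^{J^2+2J}G.\tag{18}$$

If $\lambda\le2^{-J}/6$, then $\mu(\theta a)\le\lambda a+G\le2^{-J}a/3$, and (11) applies. Otherwise write each update as

$$x_t=(1-\lambda h_t)x_{t-1}-h_t\eta_t,\qquad|\eta_t|\le G.$$

By (15), a letter at most $J$ maps $[-a,a]$ to points of modulus at most

$$(1-\lambda)a+11\cdot2^{J^2+J}G\le a.$$

This proves the claim. Proposition 3.2 now applies with $2^r\le C(n+J^2+\log G)$.

The letter $j$ has at most $C2^{j/2}$ steps. Apply (14) with $z=2^{-1/2}$, for which $3/(1-z)<2^{7/2}$, and sum over the factors of (13). The schedule has length at most

$$C\,2^{J/2}(n+J^2+\log G)^{7/2}.\tag{19}$$

For (4), set $n=2J$ and choose the largest $J\ge1$ with

$$C_12^{J/2}(\log^2N+\log G)^{7/2}\le N.$$

Here $C_1$ is a sufficiently large absolute constant. Then $J\le2\log_2N$, so (19) is at most $N$. Lemma 2.1 gives error $8\cdot2^{-J}$, which has the required order. If no such $J$ exists, (4) follows from the bound $1/2$ for the zero schedule.

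In the strongly convex case, each function $\varphi_i$ in Lemma 2.1 has $\mu(a)\ge a/(4\kappa)$. All its levels are therefore at most $J=\lceil\log_2(2\kappa)\rceil$. Proposition 3.2 gives $\|x_N-x_*\|^2\le\sum_i\rho_i^2\theta^{2n}\le2\theta^{2n}$. Taking $n=O(\log(1/\varepsilon))$ in (19) proves (5). $\square$

## 5 Tracks and their crossings

Universal trees are known to have quasipolynomial size [5]. That lower bound does not apply directly here, because one large step need not undo all earlier progress. It moves the iterate outward by a limited factor, and later steps may repair the loss. We prove a lower bound for a model that allows such repairs.

A *track* of length $n$ is a sequence $X=(\ell_0,\dots,\ell_{n-1})$ of nonnegative integers with

$$\ell_0=\ell_{n-1}=0,\qquad\ell_{u+1}\ge\ell_u-1.$$

Thus $u+\ell_u$ is nondecreasing and at most $n-1$. In this section a *word* is any finite sequence of integers. A walker at position $u$ that reads the letter $j$ moves by the rule

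$$u\longmapsto\begin{cases}u,&j<\ell_u,\\ u+\ell_u+1-j,&j\ge\ell_u.\end{cases}\tag{20}$$

A *crossing* of $X$ in a word $w$ is an interval of indices whose letters take the walker from $0$ to $n$, with all earlier positions in $[0,n)$. Let $P(X,w)$ be the largest number of pairwise disjoint crossings. The same definitions apply to the shifted sequence $X+s$.

The walker advances by at most one position at a time. Whenever it passes from the beginning of a subtrack, or from before it, to beyond its end, the letters read therefore contain a crossing of that subtrack. In particular, a crossing of a concatenation contains disjoint crossings of its parts, in order.

Let $\delta(m)$ be the infimum of the numbers $\delta$ for which some random track $X$, of length at most $m$, satisfies

$$\mathbb E\,P(X,w)\le\delta\,|w|\qquad\text{for every word }w.$$

The function $\delta$ is nonincreasing. The zero track gives $\delta(m)\le1/m$.

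Fix integers $1\le b\le m$. Let $X$ have length at most $m$, and let $V,Y$ have length at most $b$. For $m\le s<2m$, form the concatenation

$$Z_s=X\ \ V\ \ (Y+s)\ \ (s-1,s-2,\dots,1)\ \ V\ \ X.\tag{21}$$

It is a track of length at most $7m$.

**Lemma 5.1.** *Any subinterval $I$ of a crossing of $Z_s$ contains at most $3P(V,I)+2$ letters that are at least $s+3b$.*

*Proof.* Call these letters high. They exceed every level of $Z_s$. Write $x,v,y$ for the lengths of $X,V,Y$. The two copies of $V$ begin at $x$ and at $z=x+v+y+s-1$.

Each copy of $V$ or $X$ ends at level zero, and $u+\ell_u$ is nondecreasing. Hence a high letter moves the walker

- from any position to at most $z+v+x-s-3b<z$;
- from a position below $z+v$ to at most $z+v-s-3b<x$;
- from a position below $x+v$ to at most $x+v-s-3b<0$.

Consider three successive high letters with no crossing of $V$ between the first and the third. After the first, the walker is below $z$, and it remains below $z+v$. After the second, it is below $x$, and it remains below $x+v$. The third sends it to a negative position, which is impossible in a crossing.

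Thus every three successive high letters enclose a crossing of $V$. Divide the high letters of $I$ into consecutive triples to obtain the bound. $\square$

**Lemma 5.2.** *For integers $1\le b\le m$,*

$$\delta(7m)\le\frac{3b}{m}\,\delta(m)+5\,\delta(b)^2.\tag{22}$$

*Proof.* Fix $w$ and $X$. Put $t_0=0$. As long as a crossing of $X$ begins after $t_{k-1}$, let $t_k$ be the least right endpoint of such a crossing. Every crossing of $X$ contains one of the indices $t_k$ with $k\ge1$. Call the intervals $(t_{k-1},t_k]$ *epochs*. There are at most $P(X,w)$ of them.

For an epoch $I$, arrange its letters in nonincreasing order, with multiplicity. Let $\tau(I)$ be the letter of rank $3P(V,I)+3$, or $-\infty$ if there is none. Form the subword $w'$ of $w$ by retaining, in each epoch, only the letters greater than $\tau(I)$. This subword depends on $X$ and $V$, but not on $Y$ or $s$, and

$$|w'|\le3P(V,w)+2P(X,w).\tag{23}$$

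For each $s$, choose a largest family of disjoint crossings of $Z_s$. A member $K$ contains a crossing $K'$ of $Y+s$, with crossings of $X$ before and after it. Hence $K'$ is covered by epochs that lie entirely in $K$. By Lemma 5.1, each such epoch has $\tau(I)<s+3b$. There are two possibilities.

In the first, $\tau(I)<s$ for all these epochs. Every letter of $K'$ that is at least $s$ is then retained. Smaller letters do not move a walker on $Y+s$, so $K'$ gives a crossing of $Y+s$ in $w'$.

In the second, some epoch $I\subset K$ has $s\le\tau(I)<s+3b$. A given epoch satisfies these inequalities for at most $3b$ values of $s$. For each value, it lies in at most one of the chosen crossings.

Adding the two counts gives

$$\sum_{s=m}^{2m-1}P(Z_s,w)\le3b\,P(X,w)+\sum_{s=m}^{2m-1}P(Y+s,w').\tag{24}$$

Choose $X,V,Y$ independently from distributions approaching the infima $\delta(m),\delta(b),\delta(b)$, and choose $s$ uniformly. Conditional on $X$ and $V$, the word $w'$ is fixed, and $P(Y+s,w')=P(Y,w'-s)$. Taking expectations in (23) and (24) yields

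$$\delta(7m)\le\frac{3b}{m}\delta(m)+\delta(b)\big(3\delta(b)+2\delta(m)\big).$$

Since $\delta(m)\le\delta(b)$, this proves (22). $\square$

**Proposition 5.3.** *For every integer $k\ge1$ and every word $w$ of length less than $10^{k^2/40}$, some track of length at most $10^k$ has no crossing in $w$.*

*Proof.* It suffices to prove that $\delta_k:=\delta(10^k)\le10^{-k^2/40}$, since the expected number of crossings can then be made less than one. For $k\le40$, this follows from $\delta_k\le10^{-k}$.

For $k\ge40$, put $t=\lfloor k/10\rfloor$ and apply (22) with $m=10^k$ and $b=10^{k-t}$. We have $t\ge k/10-9/10$ and $2(k-t)^2\ge1.62k^2$. The induction hypothesis gives

$$10^{(k+1)^2/40}\,\delta_{k+1}\le3\cdot10^{-k/20+0.925}+5\cdot10^{-(1.62k^2-(k+1)^2)/40}<1.\qquad\square$$

## 6 The scalar lower bound

We realize (20) on the set of points reachable from $[-1,1]$. The use of connectedness follows Bell [4, Lemma 6.2], and here it also accommodates negative steps.

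**Lemma 6.1.** *Let $h\in\mathbb R^N$ and $R=8N$. Assign to a step $h_t$ the letter $-1$ if $Nh_t<1$, and otherwise the integer $j$ with $R^j\le Nh_t<R^{j+1}$. If a track of length $n$ has no crossing in the resulting word, some even scalar $f\in\mathcal L_1$ and some $|x_0|\le1$ give error at least $R^{-2n}$.*

*Proof.* Put

$$a_u=R^{-u},\qquad G_u=a_uR^{-\ell_u}/4.$$

The track condition gives $G_{u+1}\le G_u$. Define an odd continuous function $f'$ that equals $G_u$ on $[a_u/2,a_u]$ for $0\le u<n$. Extend it by $G_0$ on $[1,\infty)$, and linearly across the remaining intervals of $[0,1]$, with $f'(0)=0$.

All slopes of $f'$ lie in $[0,1]$, because $G_u\le a_u/4$ and $a_u/2-a_{u+1}\ge3a_u/8$. With $f(0)=0$, we obtain an even function in $\mathcal L_1$.

Each update is continuous and odd. The image of $[-1,1]$ after $t$ steps is therefore an interval $[-e_t,e_t]$.

Run the walker from zero, resetting it to zero whenever its position becomes negative. It never reaches $n$, since the letters after its last visit to zero would form a crossing. We claim that its position $u$ at time $t$ satisfies

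$$e_t\ge a_u\Big(1-\frac{t}{4N}\Big).\tag{25}$$

This holds at $t=0$. Assume it at some $t<N$, and let the next step $h_{t+1}$ have letter $j$.

If $j<\ell_u$, then $h_{t+1}G_u<a_u/(4N)$. Applying the update to the point on the right side of (25) proves the claim at $t+1$.

If $j=\ell_u$, the update translates the reachable interval $[a_u/2,3a_u/4]$. One endpoint of its image has modulus at least $a_u/8\ge a_{u+1}$.

If $j=\ell_u+i$ with $i\ge1$, then $h_{t+1}G_u\ge2a_uR^{i-1}$. The image of $a_u/2$ has modulus at least $a_uR^{i-1}=a_{u+1-i}$. This is at least $a_0$ when the walker is reset.

These are exactly the moves in (20), so (25) follows. In particular $e_N\ge3a_{n-1}/4$. Since $\ell_{n-1}=0$,

$$f(e_N)\ge a_{n-1}G_{n-1}/4=a_{n-1}^2/16\ge R^{-2n}.\qquad\square$$

*Proof of the lower bound in Theorem 1.1.* Take $k=\lfloor\sqrt{40\log_{10}N}\rfloor+1$, so that $N<10^{k^2/40}$. Proposition 5.3 and Lemma 6.1 give

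$$V_N^{\mathbb R}(\mathcal L_G)\ge(8N)^{-2\cdot10^k}\ge\exp\big(-e^{C\sqrt{\log N}}\big)\qquad(N\ge2).\qquad\square$$

## 7 The lower bound in the plane

The schedules of Theorem 1.1 rely on recovering from large excursions. A second coordinate can record an excursion and retain it until the last step.

*Proof of Proposition 1.3.* Put $M=2N+1$ and $S=\sum_th_t$. If $S\le M^3$, the Huber test in [4, §1], whose slope is $1/(1+2S)$, gives error $1/(2+4S)\ge cN^{-3}$.

Assume that $S>M^3$, and set $\lambda_0=\sqrt{M/S}<1/M$. The function

$$T(\phi)=\sin\phi\prod_t(1-\lambda_0h_t\sin^2\phi)$$

is a trigonometric polynomial of degree at most $M$, with $T'''(0)=-1-6\lambda_0S$. Bernstein's inequality gives $\max|T|\ge6\lambda_0S/M^3$. Hence there is $\lambda\in(0,\lambda_0]$ for which $z_t=\prod_{i\le t}(1-\lambda h_i)$ satisfies

$$\lambda z_N^2\ge36\lambda_0^3S^2/M^6\ge36/M^3.\tag{26}$$

Write $[u]_a^b$ for the projection of $u$ onto $[a,b]$. If $|z_t|\le2/\lambda$ for every $t$, take $f'(x)=[\lambda x]_{-1}^1$ and $x_0=1/2$. The error is $\lambda z_N^2/8$, and (26) finishes this case.

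Otherwise the running maximum of $|z_t|$ grows by more than $1/\lambda$ up to the first time it exceeds $2/\lambda$. Thus there is an index $t$ with

$$A:=\max_{i<t}|z_i|\le2/\lambda,\qquad|z_t|\ge A+\Delta,\qquad\Delta:=\frac1{N\lambda_0}>2.$$

Put $\gamma=\Delta/(320S)\le1/320$, and define

$$F(x,y)=H(x)+\psi(x-A-y)+\chi(y).$$

Here $H,\psi,\chi$ vanish at zero and have derivatives

$$H'(x)=[\lambda x]_{-2}^2,\qquad\psi'(u)=[u/4]_0^{1/8},\qquad\chi'(y)=[y/8]_0^\gamma.$$

The function $F$ is convex, nonnegative, and zero at the origin. Its gradient has norm at most three and Lipschitz constant at most $\lambda+1/2+1/8<1$.

Start at $(\pm1,0)$, with the sign of $z_t$. Through time $t$, the iterates are $(\pm z_i,0)$. At time $t$, the quantity $u=x-A-y$ is therefore at least $\Delta$.

While $u\ge\Delta/2$, a step of size $\eta$ increases $y$ by at least $\eta/16$ and decreases $u$ by at most $5\eta$. If $u\ge\Delta/2$ until the end, the terminal value is at least $\psi(1)>1/16$.

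Otherwise, when $u$ first falls below $\Delta/2$, the steps since time $t$ sum to at least $\Delta/10$. At that time $y\ge\Delta/160$. Since $\partial_yF\le\gamma$ everywhere, the terminal coordinate satisfies

$$y_N\ge\Delta/160-\gamma S=\gamma S\ge8\gamma.$$

Consequently

$$F(x_N,y_N)\ge\chi(y_N)\ge\frac{\gamma^2S}{2}=\frac{1}{2\cdot320^2N^2M}.$$

The function $f(x,y)=F(3x,3y)/9$ is 1-Lipschitz and has 1-Lipschitz gradient. Starting from $(\pm1/3,0)$, its error is one ninth of the error on $F$. $\square$

## References

[1] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *International Conference on Machine Learning* (2021).

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

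[4] L. Bell. An elliptic constant in lower bounds for gradient descent. Preprint, September 2026.

[5] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. *ACM–SIAM Symposium on Discrete Algorithms* (2019).

[6] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming* 13 (1977), 329–347.

[7] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[8] M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[9] M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. *ACM/IEEE Symposium on Logic in Computer Science* (2017).

[10] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics* 11 (1971), 155–170.

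[11] P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. *Mathematical Foundations of Computer Science* (2019).

[12] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[13] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics* 32 (1953), 243–255.
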